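# A Shrinkage-Rescaling Algorithm for Local Inverse Problems in the Plane: Past the Rate 1/k⁴ and the Cost n^{3/2}

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the arithmetic cost of $l_1$-regularized least squares on an image with $n$ pixels when the operator couples only pixels at bounded distance. More generally, we allow any smooth separable convex loss and any separable convex regularizer. With $O(nk)$ operations, FISTA reduces the error in function value to $O(L\|x_0-x^*\|^2/k^2)$. We give a randomized algorithm that reduces it to $L\|x_0-x^*\|^2/k^{4.27}$ with the same number of operations, up to logarithmic factors. The algorithm also reaches any accuracy in $\tilde O(n^{1.441})$ operations, and the same bound holds for approximately solving box-constrained linear programs with a planar incidence graph. This breaks the $n^{3/2}$ barrier of interior point methods with nested dissection. The results assume exact real arithmetic and use fast matrix multiplication. We show that any rate better than $1/k^4$, and any cost polynomially below $n^{3/2}$, yields a subcubic solver for dense linear systems whose condition number is at most their order.

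**Key words.** image deblurring, $l_1$ regularization, global rate of convergence, linear complementarity, nested dissection, planar linear programming

**AMS subject classifications.** 90C25, 90C33, 90C06, 65F22, 68Q25

## 1. Introduction

A standard way to restore a blurred and noisy image $b$ is to solve

$$\min_x\{F(x)\equiv\|Ax-b\|^2+\lambda\|x\|_1\},\tag{1.1}$$

where $A$ is a wavelet synthesis followed by a blur. Often $A$ is *local*: each entry of $Ax$ depends only on nearby entries of $x$. For example, the experiments of Beck and Teboulle [4] use a $9\times9$ blur and three Haar levels, so that pixels more than 11 apart do not interact. This paper asks how many arithmetic operations such problems require.

### 1.1. Background

Let $L$ be the Lipschitz constant of the gradient of the smooth term and $x_0$ the starting point. Call $x$ *$\varepsilon$-accurate* if

$$F(x)-F(x^*)\le\varepsilon L\|x_0-x^*\|^2.$$

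FISTA [4] finds such a point in $O(\varepsilon^{-1/2})$ iterations. For a local operator on $n$ pixels this means $O(n\varepsilon^{-1/2})$ operations. Locality does not improve the worst case of gradient methods on large images, because the classical tridiagonal example [17] is local.

For high accuracy one turns to interior point methods, whose linear systems can be solved by nested dissection [7]. For linear programs with separators of size $O(\sqrt n)$, Dong, Goranci, Li, Sachdeva, and Ye [6] obtain the cost $\tilde O(n^{3/2})$. They describe it as a natural barrier: there are $\sqrt n$ steps, and each applies a dense matrix of order $\sqrt n$.

### 1.2. Contribution

The question behind [4] was whether a better global rate can be had at the same cost per iteration. For local problems in the plane we show that FISTA's rate can be more than squared at nearly the same cost.

Fix $\omega\in(2,3]$ such that matrices of order $\ell$ can be multiplied in $O(\ell^\omega)$ operations, and put

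$$\vartheta=\frac12+\frac1{5-\omega},\qquad \beta=2+\frac2\vartheta=6-\frac8{7-\omega}.$$

Our main result (Theorem 4.4) is that, with high probability, an $\varepsilon$-accurate point can be found in

$$\tilde O\big(n\min\{\varepsilon^{-1/\beta},\,n^{\vartheta/2}\}\big)\tag{1.2}$$

operations. It holds for the local model of section 2.1, which contains (1.1). No sparsity, conditioning, or spatial invariance is assumed. The value $\omega=2.372$ is admissible [2].

| | error factor after $\tilde O(nk)$ operations | cost of high accuracy |
|---|---|---|
| earlier work | $k^{-2}$ [4] | $\tilde O(n^{3/2})$ for linear programs [6] |
| (1.2) with $\omega=3$ | $k^{-4}$ | $\tilde O(n^{3/2})$ |
| (1.2) with $\omega=2.372$ | $k^{-4.27}$ | $\tilde O(n^{1.441})$ |

The second row is a real threshold. Every $\omega<3$ passes it, and by Proposition 5.2 any algorithm that passes it solves a class of dense linear systems in subcubic time.

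The algorithm solves linear systems on overlapping windows and applies a smoothed shrinkage to each coordinate. A coordinate that drifts too far is rescaled. The analysis shows that $N$ steps halve a merit function and cause only $O(n/N)$ rescalings. Each rescaling must be detected and propagated through its window. We do both in time sublinear in the area of the window, and this is what takes the method past the second row.

The result concerns complexity. The constants are very large, we do not analyze rounding errors, and we do not claim that the exponents are optimal.

### 1.3. Related algorithms

Rates of order $L\|x^*\|_1^2/k^3$, up to logarithms, have recently been proved for minimization over an $l_1$ ball [14, 16, 18]. They count oracle calls. They improve on FISTA's bound only when $k$ exceeds about $\|x^*\|_1^2/\|x^*\|^2$, which for an image is typically proportional to $n$. Our count of rescalings is related to Ouyang's count of large coordinates [18]. Dense linear programs can be solved in matrix multiplication time [5, 22], which is at least quadratic in $n$.

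Several ingredients are borrowed.

- The basic step is a Douglas–Rachford step [13] applied to a logarithmic barrier, as in [12].
- Updating only some scalings goes back to Karmarkar [9], and our repair phase is a form of potential reduction [10].
- Overlapping decompositions of convex problems are studied in [21]. Our partition of unity is that of the IMS formula [20], and windows are coupled by the extrapolation of [15].
- Delayed Woodbury updates are used in [5, 19], and random sketches are used to detect changes in [6].
- Piecewise linear models of separable functions are used in [8].

### 1.4. Outline of the paper

Section 2 sets up the model and two tools. Section 3 presents the scheme and proves its convergence. Section 4 gives the fast implementation and the main theorem. Section 5 treats planar linear programs and the role of fast linear algebra.

**Notation.** Norms are Euclidean or spectral, and inequalities between vectors are componentwise. An *operation* is an exact real arithmetic operation, comparison, square root, or random bit. The symbol $\tilde O$ hides factors polynomial in the locality parameters $w,d$ and in the logarithms of $n$, $1/\varepsilon$, $\Lambda/\sigma$ (see section 2.2), and $1/\eta$, where $\eta$ is the failure probability.

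## 2. The ingredients of the analysis

### 2.1. The local model

The pixels form a $\sqrt n\times\sqrt n$ grid, with distance measured in the maximum norm. Each coordinate of a vector is attached to a pixel, with at most $d$ coordinates per pixel. A matrix is *$w$-local* if an entry vanishes whenever the pixels of its row and column are more than $w$ apart. We consider

$$\text{(P)}\qquad\min_x\Big\{F(x)\equiv\sum_j h_j((Ax)_j)+\sum_i g_i(x_i)\Big\}$$

under the following assumptions.

- $A$ is $w$-local with $w\ge1$, and a bound $a_0\ge\|A\|$ is known.
- Each $h_j:\mathbb R\to\mathbb R$ is convex with an $L_h$-Lipschitz derivative. We set $L=L_ha_0^2$.
- Each $g_i:\mathbb R\to(-\infty,\infty]$ is proper, closed, and convex.
- Evaluating $h_j$, $h_j'$, $g_i$, or a proximal map of $g_i$ counts as one operation.
- (P) has a minimizer $x^*$.

### 2.2. The complementarity model

We will reduce (P) to a few problems of the form

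$$\text{(C)}\qquad z\ge0,\qquad s=Tz-c\ge0,\qquad\langle z,s\rangle=0.$$

Here $T$ is $w$-local, and for known constants $0<\sigma\le1\le\Lambda$,

$$\langle Tz,z\rangle\ge\sigma\|z\|^2,\qquad\|T\|\le\Lambda,\qquad\|T-T_0\|\le1\ \text{ for some 0-local }T_0.\tag{2.1}$$

Problem (C) has a unique solution $(z^*,s^*)$.

### 2.3. Two tools

The first tool replaces (C) by an equivalent problem whose matrix is almost block diagonal.

**Lemma 2.1.** *Let $r$ be an integer with $2w\le r\le\sqrt n$. There are $O(n/r^2)$ rectangles ("windows") with sides at most $2r$, covering each pixel at most four times, an isometry $J$ into the direct sum of the window spaces, and a matrix $\hat T=B+E$ on that sum, with the following properties.*

(a) *$B$ is block diagonal. Its blocks are the principal submatrices of $T$ on the windows.*

(b) *$\|E\|\le72w/r$, and a product with $E$ costs $\tilde O(n)$ operations.*

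(c) *$\hat T$ satisfies the first two conditions in (2.1), and problem (C) with data $(\hat T,Jc)$ has the solution $Jz^*$.*

*Proof.* For $t\in[0,1]$ put $\varphi(t)=(1-t^2)/(1+t^2)$ and $\varphi(t-1)=2t/(1+t^2)$. Put $\varphi=0$ outside $[-1,1]$. Then $\varphi$ is 2-Lipschitz and $\sum_{j\in\mathbb Z}\varphi(t-j)^2=1$.

Let $\chi_{ij}(p)=\varphi(p_1/r-i)\varphi(p_2/r-j)$. The windows are the supports of these functions, and $Jz=(\chi_{ij}z)_{ij}$. Define

$$\Pi=I-JJ^T,\qquad\hat T=JTJ^T+\Pi B\Pi.$$

The matrix $\hat T$ is an orthogonal direct sum of a copy of $T$ and a compression of $B$, so it inherits both bounds. Since $\hat TJ=JT$, the slack of $Jz^*$ is $Js^*$. This proves (c).

For (b) we use a standard commutator estimate. Fix $\chi=\chi_{ij}$, put $\zeta=4w/r$, and let $T_1=T-T_0$. Then $\chi$ commutes with $T_0$, and it changes by at most $\zeta$ between interacting pixels.

Write $\chi=\zeta\lfloor\chi/\zeta\rfloor+\chi'$. Since $|\chi'-\zeta/2|\le\zeta/2$, the commutator of $T_1$ with $\chi'$ has norm at most $\zeta$. With respect to the level sets of $\lfloor\chi/\zeta\rfloor$, the matrix $T_1$ is block tridiagonal, and each of its two block off-diagonals has norm at most 1. Hence $\|T\chi-\chi T\|\le3\zeta$.

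This commutator involves only pixels within distance $w$ of the window, and each pixel is that close to at most nine windows. Therefore $\|BJ-JT\|\le9\zeta$. Likewise $\|B^TJ-JT^T\|\le9\zeta$. Finally,

$$E=(JT-BJ)J^T-J(B^TJ-JT^T)^T\Pi,$$

which gives (b). ∎

The second tool is nested dissection, together with the sparsity of the inverse factors.

**Lemma 2.2.** *Let $S$ be a block matrix indexed by a rectangular grid with sides at most $t$. Suppose that its blocks have order at most $b$, that only sites at distance at most 1 interact, and that $S+S^T\succ0$. In $\tilde O(t^3b^\omega)$ operations one can compute*

(a) *a factorization that solves systems with $S$ or $S^T$ in $\tilde O(t^2b^2)$ operations;*

(b) *matrices $P,Q$ with $S^{-1}=PQ$, such that each block row of $P$ and each block column of $Q$ has $O(t)$ nonzero blocks.*

*Proof.* Cut the rectangle by a middle line across its longer side, order this separator after the two halves, and recurse. Block elimination in this order needs $O(t^3)$ block operations and gives triangular factors $S=S_LS_U$ with $\tilde O(t^2)$ nonzero blocks [7]. No pivoting is needed, since Schur complements inherit a positive definite symmetric part. This proves (a).

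Let $R_j$ be the rectangle whose separator contains site $j$. Block $(j,i)$ of $S_L$ vanishes unless $i\in R_j$. This relation is transitive, so the same holds for $Q=S_L^{-1}$. The separators of the rectangles containing a given site have $O(t)$ sites in total.

Row $j$ of $Q$ is found by a triangular solve inside $R_j$, using $\tilde O(|R_j|)$ block operations, and $\sum_j|R_j|=O(t^3)$. The matrix $P=S_U^{-1}$ is treated in the same way. ∎

## 3. The shrinkage-rescaling scheme and its global rate

We now drop the hats. Thus $T=B+E$ acts on $\nu\le4dn$ coordinates, $B$ is block diagonal over the windows, and $\|E\|\le\alpha/2$. We also allow a single window, with $E=0$ and $\alpha=0$. Each window is partitioned into *tiles*, whose shape will matter only in section 4.

The scheme runs in epochs. An epoch has a parameter $\mu>0$ and occupies a time interval $[0,N]$, where $N$ is an integer. We set

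$$N\ge\max\{3\cdot10^4,\ 2\alpha/\sigma\},\qquad M=N\sqrt{\mu/8},\qquad\delta=1/100.$$

**The state of a coordinate.** Each coordinate carries numbers $\kappa>0$, $\rho\in(0,M]$, $m$, $u$, and $\bar u$; we omit its index. It is *regular* if $\rho=M$ and *in repair* if $\rho<M$. Put $\theta=u/\rho$ and $\bar\theta=\bar u/\rho$, and, with a dot denoting the time derivative,

$$(e,\dot m)=\begin{cases}(\bar u/2,\ 0)&\text{if regular},\\(0,\ \delta^2M^2/\rho)&\text{if in repair},\end{cases}\qquad a=\sqrt{e^2+\mu}+\dot m,\qquad\pi=\frac{\sqrt{e^2+\mu}+e}{\kappa}.$$

The number $\pi$ is a smoothed positive part, which is the shrinkage operator for (C). The coordinate imposes one linear equation on its pair $(x,s)$, and $u$ evolves accordingly:

$$\kappa x+s/\kappa=2a,\qquad\dot u=\kappa x-a-e.\tag{3.1}$$

**Inspections.** The numbers $\kappa,\rho,\bar u$ change only when the tile is *inspected*. At an inspection, every coordinate of the tile with $|\theta|\ge\delta$ or $m=(1+\delta)\rho$ is *rescaled*:

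$$\kappa\leftarrow\kappa\sqrt{\frac{m-u}{m+u}},\qquad\rho,m\leftarrow\min\{M,\sqrt{m^2-u^2}\},\qquad u\leftarrow0.$$

Then $\bar u\leftarrow u$ throughout the tile.

A tile is inspected at every integer time, whenever one of its coordinates reaches $m=(1+\delta)\rho$, and whenever it raises an *alarm*. An *event* is an alarm or a rescaling. For now we leave the alarm rule open. We call a run *admissible* if the vector $\theta-\bar\theta$ of every tile satisfies

$$\|\theta-\bar\theta\|\le\delta\ \text{ at all times},\qquad\|\theta-\bar\theta\|\ge\delta/4\ \text{ at each of its alarms}.\tag{3.2}$$

In such a run $|\theta|\le2\delta$ for every coordinate, so rescaling is well defined.

> **One epoch**
>
> **Input:** $\mu>0$ and vectors $z$ and $p>0$.
>
> **Step 0.** Set $z_0=z_{-1}=z$. For each coordinate set $\kappa=\sqrt{2\mu}/p$, $\rho=m=M$, and $u=\bar u=0$.
>
> **Step k.** $(1\le k\le N)$ Compute $f_k=c+\alpha z_{k-1}-E(2z_{k-1}-z_{k-2})$. In each window separately, let time run from $k-1$ to $k$, with $(x,s)$ determined by (3.1) and
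> $$s=(B+\alpha I)x-f_k.\tag{3.3}$$
> Set $z_k=\int_{k-1}^kx$.
>
> **Output:** $z^+=\frac1N\sum_{k=1}^Nz_k$ and $p^+=\frac1N\int_0^N\pi$.

Continuous time is only a convenience. Between inspections $x$ is constant and solves

$$\big(B+\alpha I+\operatorname{diag}(\kappa^2)\big)x=f_k+2\kappa a.\tag{3.4}$$

The next lemma is the key to the analysis. It concerns one coordinate and uses nothing about (3.3).

**Lemma 3.1.** *In an admissible run every coordinate satisfies, at every time $\tau$,*

$$\int_0^\tau xs\le\mu\tau-40\delta^2M^2(\delta^2R+V).\tag{3.5}$$

*Here $R$ is the number of its rescalings so far, and $V$ is the sum of the values $(\theta-\bar\theta)^2$ found at its inspections so far. If the run is complete, then*

$$\int_0^Nx\ge Np^+-\frac N4p,\qquad\int_0^Ns\ge\frac{N\mu}{p^+}-\frac N4\cdot\frac{2\mu}p.\tag{3.6}$$

*Proof.* By (3.1), between inspections,

$$x=\pi+\frac d{d\tau}\frac{m+u}\kappa,\qquad s=\frac\mu\pi+\frac d{d\tau}\big[\kappa(m-u)\big].$$

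The quantities $(m+u)/\kappa$ and $\kappa(m-u)$ start at $Np/4$ and $N\mu/(2p)$. They stay nonnegative, and rescaling does not increase them. Integration and the convexity of $\pi\mapsto1/\pi$ give (3.6).

For (3.5), note that $xs=a^2-(\dot u+e)^2$, and put $C=\delta^2M^2$. Cut time into *phases* at the rescalings. Each phase starts with $u=\bar u=0$.

*A regular phase.* Here $xs=\mu-\bar u\dot u-\dot u^2$. Over a time $h\le1$ following an inspection, the Cauchy–Schwarz inequality gives

$$\int xs\le\mu h-\bar u(u-\bar u)-(u-\bar u)^2=\mu h-\tfrac12(u^2-\bar u^2)-\tfrac12(u-\bar u)^2.$$

We sum over the phase and use $M^2/2\ge40C$. Apart from $\mu$ times its length, the phase contributes at most $-u^2/2-40CV'$. Here $u$ is the final value and $V'$ is the phase's share of $V$. If the phase ends with a rescaling, then $u^2\ge C$, and the next phase is a repair phase.

*A repair phase.* Let its length be $h$, and put $\gamma=hC/\rho^2$. Then $m=(1+\gamma)\rho$ at its end, so $\gamma\le\delta$.

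The choice of $N$ gives $\sqrt\mu\le C/M$. Hence $a\le2C/\rho$ and $\int a^2\le4C\gamma$. Since $\rho^2/h\ge100C$, the Cauchy–Schwarz inequality gives both $\int\dot u^2\ge100C\theta^2$ and $\int\dot u^2\ge100CV'$.

Let $\rho'=\sqrt{m^2-u^2}$ at the end of the phase. Then

$$\log\frac{\rho'^2}{\rho^2}=\log\big((1+\gamma)^2-\theta^2\big)\ge\gamma-2\theta^2,$$

and therefore

$$\int xs\le C(4\gamma-50\theta^2-50V')\le5C\log\frac{\rho'^2}{\rho^2}-C(\gamma+40\theta^2)-50CV'.$$

If the phase ends with a rescaling, then $\gamma=\delta$ or $|\theta|\ge\delta$. In both cases $\gamma+40\theta^2\ge40\delta^2$.

*Summation.* Along a maximal sequence of consecutive repair phases the logarithms telescope. The first $\rho^2$ is at least $(1-4\delta^2)M^2$, and the last $\rho'$ is at most $(1+\delta)M$. The logarithmic terms therefore total at most $15\delta C=0.15C$.

The preceding regular phase supplied $-C/2$. This covers the logarithmic terms and also the amount $40C\delta^2$ needed for its own rescaling. Thus (3.5) holds. ∎

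Progress is measured by the nonnegative function

$$\Psi_\mu(z,p)=\sigma\|z-z^*\|^2+\sum_i\Big(p_is_i^*+\frac{\mu z_i^*}{p_i}\Big).$$

**Theorem 3.2.** *Suppose that $\Psi_{2\mu}(z,p)\le4\nu\mu$. An admissible run of the epoch has at most $8\nu/(\delta^4N)$ events, and its output satisfies $\Psi_\mu(z^+,p^+)\le2\nu\mu$.*

*Proof.* Within one step and one window, (3.3) bounds $\langle x,s\rangle$ from below, because $B+\alpha I$ has a positive definite symmetric part. By (3.5) and (3.2), the step contains only finitely many events. Every inspection at a noninteger time involves an event, so the step ends.

Let $\mathcal E$ be the total number of events, and put $s_k=\int_{k-1}^ks$. Under (3.3), $\langle x,s\rangle$ is a convex function of $x$. Jensen's inequality, (3.5), and (3.2) give

$$\sum_{k=1}^N\langle z_k,s_k\rangle\le N\nu\mu-2\delta^4M^2\mathcal E.\tag{3.7}$$

Put $y_k=z_k-z^*$ and $d_k=z_k-z_{k-1}$, so that $d_0=0$. Integrating (3.3) yields

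$$s_k-s^*=Ty_k+\alpha d_k-E(d_k-d_{k-1}).$$

Consequently,

$$\begin{aligned}\langle y_k,s_k-s^*\rangle\ge{}&\sigma\|y_k\|^2+\tfrac\alpha2\big(\|y_k\|^2-\|y_{k-1}\|^2+\|d_k\|^2\big)\\&-\langle Ed_k,y_k\rangle+\langle Ed_{k-1},y_{k-1}\rangle+\langle Ed_{k-1},d_k\rangle.\end{aligned}$$

Sum over $k$. Apply $|\langle Ev,v'\rangle|\le\frac\alpha4(\|v\|^2+\|v'\|^2)$ to the terms $\langle Ed_{k-1},d_k\rangle$ and to the remaining term $\langle Ed_N,y_N\rangle$. This gives

$$\sum_{k=1}^N\langle y_k,s_k-s^*\rangle\ge N\sigma\|z^+-z^*\|^2-\tfrac\alpha2\|z-z^*\|^2.$$

Since $\langle z^*,s^*\rangle=0$, the left side equals

$$\sum_k\langle z_k,s_k\rangle-\Big\langle s^*,\int_0^Nx\Big\rangle-\Big\langle z^*,\int_0^Ns\Big\rangle.$$

Insert (3.7) and (3.6), using $z^*,s^*\ge0$ and $\alpha/2\le N\sigma/4$. We obtain

$$N\Psi_\mu(z^+,p^+)+2\delta^4M^2\mathcal E\le N\nu\mu+\tfrac N4\Psi_{2\mu}(z,p)\le2N\nu\mu.$$

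Both claims follow, since $M^2=N^2\mu/8$. ∎

Halving $\mu$ after each epoch therefore gives linear convergence. It remains to start the process.

**Lemma 3.3.** *If $c\le0$, then $z^*=0$. Otherwise put $R_0=\|c_+\|/\sigma$ and $\mu_0=2\Lambda^2R_0^2/\nu$, and define $p>0$ by $p_i-\mu_0/p_i=c_i$. Then*

$$\Psi_{\mu_0}(0,p)\le2\nu\mu_0\le4\Lambda^4\sigma^{-2}\|z^*\|^2.$$

*Proof.* From $\sigma\|z^*\|^2\le\langle z^*,c\rangle$ and $Tz^*\ge c$ we get $\|z^*\|\le R_0\le(\Lambda/\sigma)\|z^*\|$. Let $q_i=\mu_0/p_i$. Then $(p-z^*)-(q-s^*)=(T-I)z^*$, and so

$$\langle p,s^*\rangle+\langle q,z^*\rangle=\nu\mu_0-\langle p-z^*,q-s^*\rangle\le\nu\mu_0+\tfrac14\|(T-I)z^*\|^2\le\nu\mu_0+\Lambda^2R_0^2.$$

Adding $\sigma\|z^*\|^2\le\Lambda^2R_0^2$ completes the proof. ∎

## 4. A fast version of the scheme

Solving (3.4) afresh after every event would cost about $r^2$ operations on a window of side $r$. We now reduce this to $\tilde O(r\ell)$. The tiles are squares of side

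$$\ell=\max\{w,\lceil r^{2/(5-\omega)}\rceil\},$$

truncated at the edge of the window.

### 4.1. Random alarms

Each tile holds a matrix $\Phi$ with $q$ rows and independent random entries $\pm q^{-1/2}$. It raises an alarm when $\|\Phi(\theta-\bar\theta)\|$ reaches $\delta/2$. The matrix is redrawn at the start of an epoch and after each alarm of that tile, and at no other time.

**Lemma 4.1.** *Under the hypothesis of Theorem 3.2, and with a suitable $q=O(\log(\nu N/\eta))$, the run is admissible with probability at least $1-\eta$.*

*Proof.* A run consists of pieces, on each of which one window evolves linearly in time. An admissible partial run can be completed admissibly by raising alarms when $\|\theta-\bar\theta\|=\delta$. By Theorem 3.2, it therefore has fewer than $K$ pieces, for some $K=O(\nu N)$.

Draw in advance the first $K$ matrices of each tile. Fix one of them, $\Phi$, and condition on all the others. Consider the auxiliary run in which $\Phi$ never raises an alarm. Stop it after $K$ pieces, or earlier if an operation becomes undefined. This run does not depend on $\Phi$. It agrees with the true run up to the first alarm of $\Phi$, at which point $\Phi$ is discarded.

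On each piece, the tile's vector $\theta-\bar\theta$ stays in a subspace of dimension at most two. For a fixed such subspace, the inequalities

$$\tfrac12\|y\|\le\|\Phi y\|\le2\|y\|$$

hold for all its vectors $y$, except with probability $e^{-\Omega(q)}$. This follows from the Johnson–Lindenstrauss bound for sign matrices [1], applied to an orthonormal basis, its sum, and its difference.

Take a union bound over matrices and pieces. Outside an event of probability $\eta$, the true run satisfies (3.2) during its first $K$ pieces. Hence it ends before it reaches $K$ pieces. ∎

We abort any run that exceeds the event bound of Theorem 3.2.

### 4.2. The cost of an event

**Lemma 4.2.** *In one window, an epoch with $\mathcal E$ events can be carried out in $\tilde O(r^2\ell+Nr^2+\mathcal Er\ell)$ operations, apart from computing the vectors $f_k$.*

*Proof.* The *rim* of a tile consists of its $\tilde O(\ell)$ coordinates within distance $w$ of the outside of the tile. The remaining, interior, coordinates interact only with their own tile. Eliminating all interiors from (3.4) leaves a system

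$$Sx_{\rm rim}=\tilde f.$$

It has the form required by Lemma 2.2, with $t=O(r/\ell)$ and $b=\tilde O(\ell)$. Call a vector *short* if it is supported on one rim.

*Work inside a tile.* Factor the interior block by Lemma 2.2, grouping pixels into $w\times w$ sites. Absorb changes of its diagonal by Woodbury's formula, and refactor after every $\ell$ changes. A solve or a change then costs $\tilde O(\ell^2)$ amortized operations. Setting up all tiles and forming $S$ costs $\tilde O(r^2\ell)$. We use three consequences.

1. By the Sherman–Morrison formula, a rescaling adds to $S$ a rank-one matrix with short factors. An inspection at a noninteger time adds a short vector to $\tilde f$. These vectors cost $\tilde O(\ell^2)$ each.
2. Between its inspections, the data of a tile are constant. Given the integral of $x$ on its rim since the last inspection, one interior solve gives the integral of $x$ on the whole tile. By (3.1), it also gives the state of all its coordinates.
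3. By the same elimination, $\Phi(\theta-\bar\theta)=\Xi\int x_{\rm rim}+h\xi$, where $h$ is the time since the last inspection of the tile. The $q$ rows of $\Xi$ are short and change only at events in this tile. Both $\Xi$ and $\xi$ cost $\tilde O(\ell^2)$.

*Work on the rims.* After every $\ell$ events in the window we *rebuild*: we set $S_0=S$ and apply Lemma 2.2 to obtain $S_0^{-1}=PQ$. For a short vector $v$, the *images* $Qv$ and $P^Tv$ have $\tilde O(r)$ nonzero entries and cost $\tilde O(r\ell)$. Given the images, a number $v^TS_0^{-1}v'$ costs $\tilde O(r)$.

Let $\tilde f_0$ be the value of $\tilde f$ at the latest rebuild or integer time, and let $y_0=S_0^{-1}\tilde f_0$. At any moment,

$$S=S_0+UW^T,\qquad\tilde f=\tilde f_0+Y\mathbf 1,$$

where $U,W,Y$ have $O(\ell)$ short columns. Woodbury's formula gives

$$x_{\rm rim}=y_0+S_0^{-1}(Y\mathbf 1-U\psi),\qquad\psi=(I+W^TS_0^{-1}U)^{-1}W^T(y_0+S_0^{-1}Y\mathbf 1).\tag{4.1}$$

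Call the columns of $U$ and $Y$ *sources*. Call the columns of $W$ and the rows of all current matrices $\Xi$ *probes*. Since $\ell^3\ge r^2$, there are $O(\ell)$ tiles, and hence $\tilde O(\ell)$ probes. We store:

- the images of all sources and probes;
- the numbers $v^Ty_0$ and $v^TS_0^{-1}v'$ for all probes $v$ and sources $v'$;
- the inverse matrix appearing in (4.1).

An event adds or replaces $\tilde O(1)$ sources and probes, at cost $\tilde O(r\ell)$. The inverse is updated by bordering in $O(\ell^2)$ operations. It exists because every intermediate $S$ is invertible.

From the stored numbers we obtain $\psi$ and the velocities of all vectors $\Phi(\theta-\bar\theta)$ in $\tilde O(\ell^2)$ operations. The next alarm is then found by solving one quadratic equation per tile. The times at which $m=(1+\delta)\rho$ are known in advance, and we keep the earliest one for each tile.

We store $\int x_{\rm rim}$ explicitly up to the latest rebuild or integer time. By (4.1), the rest of this integral is a multiple of $y_0$ plus $S_0^{-1}$ applied to a combination of sources, whose coefficients we accumulate. To read it on one rim, combine the stored images of the sources and apply one block row of $P$. This costs $\tilde O(r\ell)$. To read it on all rims, use one solve with $S_0$, at cost $\tilde O(r^2)$.

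*Totals.* An event, together with its inspection, costs $\tilde O(r\ell)$. At an integer time we read all rims, inspect all tiles, and recompute $\tilde f_0$, $y_0$, and the numbers $v^Ty_0$. Apart from the events it triggers, this costs $\tilde O(r^2)$.

A rebuild, including the recomputation of all probe images, costs

$$\tilde O\big((r/\ell)^3\ell^\omega+r\ell^2+r^2\big)=\tilde O(r\ell^2),$$

because $\ell^{5-\omega}\ge r^2$. This is again $\tilde O(r\ell)$ per event. ∎

### 4.3. The complexity bounds

**Theorem 4.3.** *Let $T$ be $w$-local and satisfy (2.1), and let $\varepsilon,\eta\in(0,1)$. With probability at least $1-\eta$, one can compute $z$ with $\|z-z^*\|\le\varepsilon\|z^*\|$ in*

$$\tilde O\big(n\min\{\sigma^{-2/\beta},\,n^{\vartheta/2}\}\big)$$

*operations.*

*Proof.* Let $r=\max\{2w,\lceil\sigma^{-1/(1+\vartheta)}\rceil\}$. If $r\le\sqrt n$, apply Lemma 2.1 and set $\alpha=144w/r$. Otherwise use a single window, set $\alpha=0$, and reset $r=\max\{2w,\sqrt n\}$. In both cases

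$$N=\big\lceil\max\{3\cdot10^4,\ 2\alpha/\sigma,\ \sqrt{r\ell}\}\big\rceil=\tilde O(r^\vartheta).$$

Start from Lemma 3.3 and run epochs with $\mu=\mu_0/2,\mu_0/4,\dots$. By Theorem 3.2 and Lemma 4.1, $O(\log(2\Lambda/(\sigma\varepsilon)))$ epochs reach the required accuracy with the stated probability. Applying $J^T$ does not increase the error.

Sum Lemma 4.2 over the windows and use the event bound of Theorem 3.2. Each epoch costs

$$\tilde O(n\ell+nN+nr\ell/N)=\tilde O(nr^\vartheta).$$

Finally, $\vartheta/(1+\vartheta)=2/\beta$. ∎

We can now prove the main result.

**Theorem 4.4.** *Under the assumptions of section 2.1, let $x_0$ and $\varepsilon,\eta\in(0,1)$ be given. With probability at least $1-\eta$, one can compute $x$ with*

$$F(x)-F(x^*)\le\varepsilon L\|x_0-x^*\|^2$$

*in $\tilde O\big(n\min\{\varepsilon^{-1/\beta},n^{\vartheta/2}\}\big)$ operations.*

*Proof.* By scaling, assume $a_0=L_h=1$. Put $\tau^2=\varepsilon/2$ and

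$$H(x)=F(x)+\tau^2\|x-x_0\|^2.$$

Let $\hat x$ minimize $H$, and write $\operatorname{gap}(x)=H(x)-H(\hat x)$. Comparing $H(\hat x)$ with $H(x^*)$ shows that $\|\hat x-x_0\|\le\|x^*-x_0\|$.

The smooth part $\phi$ of $H$ has a 2-Lipschitz gradient. Let $p_2$ be the proximal gradient map of $H$ with stepsize $1/2$. By [4, Lemma 2.3] (see [3, Theorem 10.16] for extended-valued $g_i$),

$$H(p_2(y))\le H(x)+\|x-y\|^2-\|x-p_2(y)\|^2\qquad\text{for all }x,y.\tag{4.2}$$

In particular, $\operatorname{gap}(p_2(x_0))\le\|x_0-x^*\|^2$. Also $F(x)-F(x^*)\le\tau^2\|x_0-x^*\|^2+\operatorname{gap}(x)$. It therefore suffices to multiply the gap by $7/8$ with one call to Theorem 4.3, and to repeat this $O(\log(2/\varepsilon))$ times.

*A model around the current point.* Given $x$, set $y=p_2(x)$ and

$$\gamma=\nabla\phi(y)-\nabla\phi(x)+2(x-y)\in\partial H(y).$$

The map $I-\nabla\phi/2$ is nonexpansive, so (4.2) gives

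$$\|\gamma\|^2\le4\|x-y\|^2\le4\big(\operatorname{gap}(x)-\operatorname{gap}(y)\big).\tag{4.3}$$

We may assume $\gamma\ne0$, since otherwise $y=\hat x$. For each column $i$ and row $j$ of $A$, define

$$\begin{aligned}\psi_i(t)&=g_i(y_i+t)-g_i(y_i)-t(\gamma-\nabla\phi(y))_i,\\ \psi_j(t)&=h_j((Ay)_j+t)-h_j((Ay)_j)-th_j'((Ay)_j).\end{aligned}$$

These functions are convex, nonnegative, and zero at $0$. Moreover $\psi_j(t)\le t^2/2$. Let $\iota$ range over both kinds of indices, and for $\zeta=(\Delta,v)$ put

$$G(\zeta)=\langle\gamma,\Delta\rangle+\tau^2\|\Delta\|^2+\|A\Delta-v\|^2+\sum_\iota\psi_\iota(\zeta_\iota).$$

Then $H(y+\Delta)-H(y)=G(\Delta,A\Delta)$. Since $2\psi_j(t/2)\le\psi_j(v_j)+(t-v_j)^2$, we also have

$$H(y+\Delta/2)-H(y)\le G(\Delta,v)/2\qquad\text{for every }v.\tag{4.4}$$

Let $\Delta^*=\hat x-y$ and $\zeta^*=(\Delta^*,A\Delta^*)$. Then $G(\zeta^*)=-\operatorname{gap}(y)$. By strong convexity, all entries of $\zeta^*$ are at most $R_1=\|\gamma\|/(2\tau^2)$ in absolute value.

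*A piecewise linear version.* Choose $D=O(\log(2dn/\varepsilon))$ such that $\sqrt{2dn}\,2^{-D}R_1\le\|\gamma\|/8$. The *nodes* of $\iota$ are the numbers $t=\pm2^{-l}R_1$, $0\le l\le D$, with $\psi_\iota(t)<\infty$. Introduce one variable $\xi_{\iota t}\ge0$ per node, and put

$$\zeta_\iota=\sum_t\operatorname{sgn}(t)\,\xi_{\iota t},\qquad o_\iota=\sum_t\frac{\xi_{\iota t}}{|t|},\qquad\Theta=\frac{\|\gamma\|}{2\tau}.$$

Consider the function

$$\tilde G(\xi)=\langle\gamma,\Delta\rangle+\tau^2\|\Delta\|^2+\|A\Delta-v\|^2+\sum_{\iota,t}\frac{\psi_\iota(t)}{|t|}\xi_{\iota t}+\frac{\tau^2}4\|\xi\|^2+\Theta^2\sum_\iota(o_\iota-1)_+^2,$$

and let $\hat\xi$ minimize it over $\xi\ge0$.

We first bound the minimum. For each $\iota$ with $|\zeta^*_\iota|\ge2^{-D}R_1$, pick a node $t$ between $\zeta_\iota^*/2$ and $\zeta_\iota^*$, and set $\xi_{\iota t}=|\zeta_\iota^*|/2$. Set all other variables to zero. Then:

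- $o_\iota\le1$ and $\|\xi\|^2\le\|\Delta^*\|^2/2$;
- the linear cost of $\iota$ is at most $\psi_\iota(\zeta_\iota^*)/2$;
- $2\zeta$ is $\zeta^*$ with some entries, of total norm at most $\|\gamma\|/8$, set to zero.

It follows that

$$\tilde G(\hat\xi)\le-\tfrac12\operatorname{gap}(y)+\tfrac18\|\gamma\|^2.\tag{4.5}$$

Next, $\tilde G(\hat\xi)\le\tilde G(0)=0$, while $\langle\gamma,\Delta\rangle+\tau^2\|\Delta\|^2\ge-\Theta^2$. Hence all $\hat o_\iota\le2$, and $\|\hat\xi\|\le\|\gamma\|/\tau^2$. Jensen's inequality now gives $G(\hat\zeta/2)\le\tilde G(\hat\xi)/2$.

Suppose that we know $\Delta'$ with $\|\Delta'-\hat\Delta\|\le\|\gamma\|$, and set $x^+=p_2(y+\Delta'/4)$. Apply (4.2) with the comparison point $y+\hat\Delta/4$, followed by (4.4), (4.5), and (4.3). This gives

$$\operatorname{gap}(x^+)\le\tfrac78\operatorname{gap}(y)+\tfrac3{32}\|\gamma\|^2\le\tfrac78\operatorname{gap}(x).$$

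*Computing $\Delta'$.* Since $t^2=t_+^2+(-t)_+^2$, we can write

$$\tilde G(\xi)=\|(\mathsf C\xi-\mathsf b)_+\|^2+\langle\mathsf c,\xi\rangle+\tfrac{\tau^2}4\|\xi\|^2,\qquad\mathsf b\ge0.$$

The rows of $\mathsf C$ that come from the penalties on $o_\iota$ form a 0-local matrix of norm at most $2\tau2^D$. The other rows form a $w$-local matrix of norm $O(\sqrt D)$. The optimality conditions are problem (C) with

$$T=\begin{pmatrix}\frac\tau2I&\mathsf C^T\\-\mathsf C&\frac\tau2I\end{pmatrix},\qquad c=-\begin{pmatrix}\mathsf c/\tau\\\mathsf b\end{pmatrix},\qquad z^*=\begin{pmatrix}\hat\xi\\\frac2\tau(\mathsf C\hat\xi-\mathsf b)_+\end{pmatrix}.$$

There are $O(dD)$ coordinates per pixel. After division by a factor $O(\sqrt D)$, conditions (2.1) hold with $1/\sigma=\tilde O(\varepsilon^{-1/2})$ and with $\Lambda$ polynomial in $dn/\varepsilon$. The ratio $\|z^*\|/\|\gamma\|$ is also bounded by such a polynomial. Theorem 4.3 therefore supplies $\Delta'$ within the stated cost. ∎

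Taking $\varepsilon=k^{-\beta}$ gives the error $L\|x_0-x^*\|^2/k^\beta$ after $\tilde O(nk)$ operations. The algorithm does not need to know $\|x_0-x^*\|$.

## 5. Two consequences

### 5.1. Planar linear programs

The *incidence graph* of a matrix has one vertex for each row and each column, and one edge for each nonzero entry.

**Corollary 5.1.** *Consider a feasible program $\min\{\langle c,x\rangle:Ax=b,\ l\le x\le u\}$ with optimal value $v^*$ and finite $R=\|u-l\|$. Suppose that the incidence graph of $A$ is planar and has $m$ vertices. With probability at least $1-\eta$, one can compute $x\in[l,u]$ with*

$$\langle c,x\rangle\le v^*+\varepsilon\|c\|R,\qquad\|Ax-b\|\le\varepsilon\|A\|R$$

*in $\tilde O(m^{1+\vartheta/2})$ operations.*

*Proof.* Scale so that $R=1$, $\|c\|\le1$, and the largest entry of $A$ has absolute value 1. Replace each vertex by a path that follows the cyclic order of its edges, using copies of the variable for a column and partial sums for a row. This gives a planar system of degree at most three with $O(m)$ vertices.

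By Leiserson's theorem [11], such a graph can be laid out, in nearly linear time, in a square grid with $n=O(m\log^2m)$ nodes, its edges becoming edge-disjoint paths. Place a copy of the relevant variable at each node of each path, and require consecutive copies to be equal.

We obtain a 1-local system $A'x'=b'$ with $d=O(1)$ and $\|A'\|=O(1)$, in which $x$ is a subvector of $x'$. Each $x$ has a linear extension $\mathsf Ex$, with $\|\mathsf E\|\le m^{O(1)}$, that solves this system if $Ax=b$. Summing residuals along paths gives

$$\|Ax-b\|+\|x'-\mathsf Ex\|\le m^{O(1)}\|A'x'-b'\|.$$

For $K\ge1$, apply Theorem 4.4 to $K\|A'x'-b'\|^2+\langle c,x\rangle$ with the constraint $x\in[l,u]$, starting from $\mathsf El$. The minimum is at most $v^*$, and $\langle c,x\rangle\ge v^*-1$ on the box. Thus the minimizer lies within distance $m^{O(1)}$ of the starting point.

An accuracy polynomial in $\varepsilon/(Km)$ therefore gives objective value at most $v^*+\varepsilon\|c\|$. Then $\|A'x'-b'\|^2\le2/K$. Choose $K=m^{O(1)}/\varepsilon^2$ large enough. ∎

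The solution in [6] is exactly feasible, at the price of a logarithmic dependence on an inner radius. Ours satisfies the equations only to accuracy $\varepsilon$.

### 5.2. Fast linear algebra is needed

Gaussian elimination and the standard bound for conjugate gradients both give about $m^3$ operations for a dense system of order $m$ and condition number $m$. Passing the second row of the table in section 1.2 forces an improvement on this.

**Proposition 5.2.** *Suppose that an algorithm finds $\varepsilon$-accurate points for all problems $\min\|Ax-b\|^2$ with $w=1$ and $d=3$, in $\tilde O(n\varepsilon^{-1/\beta'})$ operations (respectively, $\tilde O(n^\gamma)$ operations). Then every dense system $Ky=v$ of order $m$ with $\|K\|\le1$ and $\|K^{-1}\|\le m$ can be solved to relative accuracy $\varepsilon$ in $\tilde O(m^{2+4/\beta'})$ operations (respectively, $\tilde O(m^{2\gamma})$ operations).*

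*Proof.* On an $m\times m$ grid take unknowns $X_{ij},Y_{ij}$, set $Y_{i0}=0$, and impose

$$X_{ij}-X_{i-1,j}=0\ \ (i\ge2),\qquad Y_{ij}-Y_{i,j-1}-K_{ij}X_{ij}=0,\qquad Y_{im}=v_i.$$

This is a square 1-local system $Ax=b$ with $\|A\|\le3$. In its solution, the first row of $X$ is $K^{-1}v$.

We claim that $\|A^{-1}\|\le7m^2$. Let $\|Ax\|\le1$, and let $e_{ij}$ and $f_{ij}$ be the left sides of the first two families of equations. Let $y$ be the first row of $X$, and let $\Pi_j$ project onto the first $j$ coordinates.

Row $i$ of $X$ equals $y+\sum_{l=2}^ie_{l\cdot}$. Summing the second family of equations therefore gives

$$\|Y_{\cdot j}-K\Pi_jy\|\le\sum_l\|f_{\cdot l}\|+\sum_l\|e_{l\cdot}\|\le2\sqrt m.$$

Taking $j=m$ shows that $\|Ky\|\le3\sqrt m$, so $\|y\|\le3m^{3/2}$. Each row of $X$ then has norm at most $4m^{3/2}$, and each column of $Y$ has norm at most $5m^{3/2}$. The claim follows.

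With $L=18$, a call with accuracy $1/(4000m^4)$ thus halves the distance to the solution. It suffices to make $O(\log(2m/\varepsilon))$ such calls, with $n=m^2$. ∎

Whether high accuracy can be reached in $\tilde O(n^{\omega/2})$ operations, the cost of a single planar factorization, is not settled here.
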